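\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fr}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\small\bf EXACT HORIZON OF THE FLUID LIMIT AND HEAVY TRAFFIC LIMITS\\
FOR A GATED PROCESSOR SHARING QUEUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gromoll and Kochalski proved that a critical GI/GI/1 gated processor sharing
queue with workload of order $r$ follows a periodic measure-valued fluid
model on bounded intervals of fluid time. Under their assumptions, which
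require only first moments and an atom-free limiting service distribution,
we determine exactly on which growing intervals this remains true. For
bounded second moments and a nonzero initial condition, the length must be
$o(r^{1/3}\wedge|1-\rho^r|^{-1/2})$, where $\rho^r$ is the traffic intensity.
Under an explicit condition that keeps the workload nearly constant while
the gate loses its timing, we show that the position in the cycle then
becomes uniform and independent of the workload. This yields heavy traffic
limits for the finite-dimensional distributions of the measure-valued state
whenever the rescaled net input converges to a L\'evy process with atom-free
marginals, including the Brownian and stable cases.
\end{abstract}

\section{Introduction}

In a gated processor sharing queue, a single server divides its effort
equally among the jobs of one batch. Later arrivals are held back, and they
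form the next batch once the current one is finished. The duration of a batch
therefore determines the size of its successor, and at critical load there is
no restoring force that corrects an error in the timing of the gate.

Gromoll and Kochalski \cite{GK} (see also \cite{Koch}) describe this queue by
two measures, one for each side of the gate. They scale time and mass by $r$
and prove convergence, on bounded time intervals, to a fluid model that runs
around a closed orbit whose period equals the workload. Such a model has no
nonzero equilibrium, so the state space collapse argument used for ordinary
processor sharing \cite{Grom} does not apply. They leave open the problem of
a diffusion limit on the set of orbits, together with a description of the
state within an orbit.

Exact analyses of gated processor sharing with Poisson arrivals go back to
Rege and Sengupta \cite{RS} and Avi-Itzhak and Halfin \cite{AH}. The closest
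heavy traffic results concern polling systems. Coffman, Puhalskii and Reiman
\cite{CPR} introduced the averaging principle, according to which time
integrals of the state can be computed by averaging over a fluid cycle.
Jennings \cite{Jen} proved such principles for exhaustive and gated
disciplines with renewal arrivals. In steady state, van der Mei and Winands
\cite{MW} obtain mean delays for gated polling with renewal arrivals, and
Bekker et al.\ \cite{BVDMW} obtain sojourn time distributions for Poisson
arrivals with processor sharing inside batches. The picture of a workload
combined with an independent uniform position in the cycle is familiar from
this literature; see \cite{BMW} for results and conjectures of this form.

An averaging principle does not give the distribution of the state at a
specified time. A deterministic periodic path satisfies one, although its
position is always known. This article asks how long the position of the gate
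remains predictable, and what the state looks like afterwards.

Our first result extends the theorem of \cite{GK}, under the same
assumptions, to every time interval of length $o(H_r)$, for an explicit
$H_r\to\infty$. For a nonzero initial condition the approximation holds on no
other sequence of intervals. When the suitably magnified net input has a
limit, the error in the position of the gate converges to a multiple of its
integral. We then identify a scale $N_r\ge H_r$ beyond which the position is
uniform and independent of the workload, provided the workload is
asymptotically constant over times of order $N_r$. This proviso holds
automatically if the net input has a L\'evy limit with atom-free marginals.
In the Brownian case we obtain an answer to the problem left open in
\cite{GK}, in the sense of finite-dimensional distributions, and the
averaging principle follows as a corollary.

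The relevant scale is easy to guess when variances are finite. In $T$ cycles
the fluid scaled workload moves by about $(T/r)^{1/2}$. Since the workload is
the period, the accumulated timing error is about $T(T/r)^{1/2}$, which is of
order one when $T=r^{1/3}$. The same mechanism causes enhanced dissipation in
shear flows; see Coti Zelati and Drivas \cite{CD} and Gardner, Liss and
Mattingly \cite{GLM} for probabilistic treatments. With first moments only,
we replace the variance by a truncated moment of the kind used by Pruitt
\cite{Pru}. Rare large jobs then prevent a pathwise linearization of the
timing error. We show that linearization is nevertheless valid in
distribution modulo one, by summing over the position of the last large step
with the Kusmin--Landau inequality.

\subsection{Notation}

Write $\fr{x}=x-\lfloor x\rfloor$, $e(x)=\exp(2\pi\mathrm{i}x)$, $\chi(x)=x$
and $\ip{f}{\zeta}=\int f\,d\zeta$. The space $\M$ consists of the finite
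Borel measures on $\mathbb{R}_+$ with finite first moment, and convergence in
$\M$ means weak convergence together with convergence of first moments. Fix
continuous functions $f_1=1,f_2,\ldots$, bounded by one, that determine weak
convergence. We metrize $\M$ by the norm
\[
\|\zeta\|=|\ip{\chi}{\zeta}|+\sum_{j\ge1}2^{-j}|\ip{f_j}{\zeta}|,
\]
and use the sum of the norms on $\M^2$. Let $\mathbf{D}$ be the space of
c\`adl\`ag paths $[0,\infty)\to\M^2$ with the $J_1$-topology. For
$x,y\in\mathbf{D}$ put
\[
\Delta_T(x,y)=\inf_\lambda\,\sup_{t\le T}
\bigl(|\lambda(t)-t|+\|x(t)-y(\lambda(t))\|\bigr),
\]
where $\lambda$ ranges over the increasing homeomorphisms of $\mathbb{R}_+$.
Then $x_n\to x$ if and only if $\Delta_T(x_n,x)\to0$ for all $T$
\cite[Proposition 3.5.3]{EK}. In particular, if $y_n\Rightarrow y$ and
$\Delta_T(x_n,y_n)\to0$ in probability for all $T$, then $x_n\Rightarrow y$.
For real-valued paths we use the $M_1$-topology \cite{Whitt}, which is weaker
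than $J_1$.

The symbols $o_P$ and $O_P$ refer to convergence in probability and
tightness. An error is $o_P(1)$ \emph{on an event} if its product with the
indicator of that event is $o_P(1)$. Positive constants $c,C$ may change from
line to line, and $\asymp$ denotes two-sided bounds up to such constants.

\section{Model and main results}

We recall the stochastic and fluid models of \cite{GK}, adding a phase
variable, and then state the results.

\subsection{Stochastic model}

Job $i\ge1$ arrives at time $\tau_i$ and has service time $v_i>0$. Here
$\tau_1>0$ and $\tau_{i+1}=\tau_i+u_i$. The sequences $\{u_i\}$ and $\{v_i\}$
are i.i.d.\ and independent of each other, with finite positive means. The
initial batch $\B_0$ has a unit mass at the service time of each of finitely
many initial jobs. We let $\mathscr{F}_0$ be a $\sigma$-field that is
independent of $\{(u_i,v_i)\}$ and makes $\B_0$ and $\tau_1$ measurable. Put
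$\mathcal{E}(t)=\sum_{i:\tau_i\le t}\delta_{v_i}$. The workload $W(\cdot)$ is
the reflection at zero of $t\mapsto\ip{\chi}{\B_0+\mathcal{E}(t)}-t$.

The gate opens at the times
\[
\beta_0=0,\qquad
\beta_{k+1}=\inf\{t\ge\beta_k+W(\beta_k):W(t)>0\},
\]
and batch $k\ge1$ is $\B_k=\mathcal{E}(\beta_k)-\mathcal{E}(\beta_{k-1})$.
Thus $\ip{\chi}{\B_k}=W(\beta_k)$. We call $[\beta_k,\beta_{k+1})$ the $k$th
cycle.

For $\zeta\in\M$ let $F_\zeta(x)=\ip{\chi\wedge x}{\zeta}$. If
$\ip{\chi}{\zeta}>0$ and $0\le\theta<1$, there is a unique $x$ with
$F_\zeta(x)=\theta\ip{\chi}{\zeta}$, and we define $R(\zeta,\theta)\in\M$ by
\[
\ip{f}{R(\zeta,\theta)}=\int_{(x,\infty)}f(y-x)\,\zeta(dy).
\]
Set $R(\zeta,\theta)=0$ if $\theta\ge1$ or $\ip{\chi}{\zeta}=0$. This measure
is what remains of a batch $\zeta$ when processor sharing has completed a
fraction $\theta$ of its work. Its mass is at most that of $\zeta$, and its
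first moment is $(1-\theta)^+\ip{\chi}{\zeta}$. For $t$ in the $k$th cycle,
put $\beta(t)=\beta_k$, $\B(t)=\B_k$, and
\[
\sigma(t)=R\Bigl(\B_k,\frac{t-\beta_k}{W(\beta_k)}\Bigr),\quad
\mu(t)=\mathcal{E}(t)-\mathcal{E}(\beta_k),\quad
\Phi(t)=k+\frac{t-\beta_k}{\beta_{k+1}-\beta_k}.
\]
The state descriptor is $\Z(t)=(\sigma(t),\mu(t))$. The \emph{phase} $\Phi$
is an increasing homeomorphism of $\mathbb{R}_+$ that counts cycles.

\subsection{Fluid model}

Let $\nu$ be an atom-free probability measure on $\mathbb{R}_+$ with mean
$1/\alpha$. The orbit with workload $w\ge0$ consists of the states
\[
\Gamma(w,\theta)=\bigl(R(\alpha w\nu,\theta),\ \alpha w\theta\nu\bigr),
\qquad 0\le\theta\le1 .
\]
The path that starts at position $\theta$ on this orbit is
$\Y_{w,\theta}(t)=\Gamma(w,\fr{\theta+t/w})$. The fluid model path of
\cite{GK} with initial condition $\xi\in\M$ and workload $w=\ip{\chi}{\xi}$ is
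\[
\Y_\xi(t)=\begin{cases}(R(\xi,t/w),\ \alpha t\nu),& t<w,\\
\Y_{w,0}(t),& t\ge w.\end{cases}
\]
Both paths are defined to be zero when $w=0$.

\subsection{Sequence of models and main results}

Take a sequence of models indexed by $r\to\infty$. Let $(u^r,v^r)$ be a
generic pair of interarrival and service times, let $\nu^r$ be the law of
$v^r$, and put
\[
z^r=u^r+v^r,\qquad \alpha^r=1/\E u^r,\qquad \rho^r=\alpha^r\E v^r .
\]

\textbf{Fluid scaling.} Set $\bar\Z^r(t)=r^{-1}\Z^r(rt)$, and define
$\bar{\mathcal{E}}^r$ and $\bar W^r$ in the same way. Batches, arrival times
and gate times are divided by $r$ to give $\bar\B^r_k$, $\bar\tau^r_i$ and
$\bar\beta^r_k$, while $\bar\Phi^r(t)=\Phi^r(rt)$. The net input, counted
from the first arrival, is
\[
X^r(t)=\ip{\chi}{\bar{\mathcal{E}}^r(\bar\tau^r_1+t)}-t .
\]
It is independent of $\mathscr{F}^r_0$. Small errors in the period matter
over many cycles, so we start the fluid model from what is left of the
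initial batch at the first arrival:
\[
\xi^r=R\bigl(\bar\B^r_0,\bar\tau^r_1/\bar W^r(0)\bigr),\qquad
w^r=\ip{\chi}{\xi^r}=\bar W^r(\bar\tau^r_1-).
\]

\textbf{Asymptotic assumptions.} As in \cite{GK}, we assume throughout that
\begin{equation}\label{e.A}
\alpha^r\to\alpha,\qquad \nu^r\to\nu\ \text{ in }\M,\qquad
\bar{\mathcal{E}}^r(\cdot)\Rightarrow(\alpha t\nu)_{t\ge0},\qquad
\bar\B^r_0\Rightarrow\B^*_0 ,
\end{equation}
where the third convergence is uniform on compact intervals, $\nu$ is
atom-free with mean $1/\alpha$, and $\B^*_0$ is almost surely atom-free. Put
$W_0=\ip{\chi}{\B^*_0}$.

\textbf{Time scales.} The function
\[
Q_r(T)=rT\,\E\bigl[1\wedge(Tz^r/r)^2\bigr]
\]
increases continuously and strictly from $0$ to $\infty$. Define $N_r$, the
truncated drift $\gamma_r$ and the horizon $H_r$ by
\[
Q_r(N_r)=1,\qquad
\gamma_r=\frac{\E[v^r;\,z^r\le r/N_r]}{\E[u^r;\,z^r\le r/N_r]}-1,\qquad
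H_r=N_r\wedge|\gamma_r|^{-1/2}.
\]

\begin{thm}\label{t.horizon}
Under \eqref{e.A}, $H_r\to\infty$ and $\Y_{\xi^r}\Rightarrow\Y_{\B^*_0}$ in
$\mathbf{D}$. Let $T_r\ge1$ be deterministic.
\begin{enumerate}
\item[(i)] If $T_r/H_r\to0$, then $\Delta_{T_r}(\bar\Z^r,\Y_{\xi^r})\to0$ in
probability.
\item[(ii)] Suppose $P(W_0>0)>0$. If $\Delta_{T_r}(\bar\Z^r,\Y_{\zeta^r})\to0$
in probability for some $\mathscr{F}^r_0$-measurable initial conditions
$\zeta^r$, then $T_r/H_r\to0$.
\end{enumerate}
\end{thm}

Taking $T_r$ constant gives $\bar\Z^r\Rightarrow\Y_{\B^*_0}$, and hence the
main theorem of \cite{GK}. Section \ref{s.app} evaluates the scales. If the
second moments of $z^r$ are bounded, then $N_r\asymp r^{1/3}$. If the tails
of $z^r$ are uniformly of order $x^{-p}$ with $1<p<2$, then
$N_r\asymp r^{(p-1)/(p+1)}$. In both cases
$H_r\asymp N_r\wedge|1-\rho^r|^{-1/2}$.

The next result describes how the approximation breaks down. The state stays
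close to its orbit, but its position on the orbit becomes random.

\begin{thm}\label{t.cross}
Assume \eqref{e.A} and $W_0>0$ almost surely. Suppose that $M_r\to\infty$,
$M_r=O(N_r)$, and $M_rX^r(M_r\,\cdot)\Rightarrow X^*$ in the $M_1$-topology.
Then for each $T\ge1$,
\[
\sup_{\bar\beta^r_1\le t\le TM_r}
\bigl\|\bar\Z^r(t)-\Gamma(w^r,\fr{\bar\Phi^r(t)})\bigr\|\to0
\quad\text{in probability}.
\]
Moreover, with $X^*$ independent of $W_0$,
\[
\Bigl(\bar\Phi^r(M_rt)-\frac{M_rt}{w^r}\Bigr)_{t\ge0}\Rightarrow
\Bigl(-\frac1{W_0^2}\int_0^tX^*(y)\,dy\Bigr)_{t\ge0}
\]
in the topology of uniform convergence on compact intervals.
\end{thm}

Call a deterministic sequence $T_r\ge1$ \emph{quiet} if
\begin{equation}\label{e.quiet}
T_r=O(N_r),\qquad T_r\gamma_r\to0,\qquad
rT_r\,P(z^r>\varepsilon r)\to0\ \text{ for all }\varepsilon>0 .
\end{equation}
For $T_r=O(N_r)$, this is equivalent to $\sup_{t\le T_r}|X^r(t)|\to0$ in
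probability (Lemmas \ref{l.window} and \ref{l.converse}). In the two cases
above, $N_r$ is quiet exactly when $N_r(1-\rho^r)\to0$. From now on
$U,U_1,U_2,\ldots$ are uniform on $[0,1)$ and independent of each other and
of all other limit variables.

\begin{thm}\label{t.mix}
Assume \eqref{e.A} and that $N_r$ is quiet.
\begin{enumerate}
\item[(i)] Let $0=t^r_0\le t^r_1\le\cdots\le t^r_k$ be finite
$\mathscr{F}^r_0$-measurable times with $(t^r_j-t^r_{j-1})/N_r\to\infty$ in
probability for $1\le j\le k$. If
$(\bar W^r(t^r_j))_{j=1}^k\Rightarrow(w_j)_{j=1}^k$, then
\[
\bigl(\bar\Z^r(t^r_j+\cdot)\bigr)_{j=1}^k\Rightarrow
\bigl(\Y_{w_j,U_j}\bigr)_{j=1}^k\quad\text{in }\mathbf{D}^k .
\]
\item[(ii)] Suppose that $\bar\B^r_0$ and $\bar\tau^r_1$ are deterministic and
$W_0>0$. If $t^r\ge1$ is deterministic and $t^r=O(N_r)$, then
$\bar\Z^r(t^r)$ does not converge in distribution to $\Gamma(W_0,U)$.
\end{enumerate}
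\end{thm}

\begin{thm}\label{t.heavy}
Assume \eqref{e.A}. Suppose that $M_r\to\infty$ and
$X^r(M_r\,\cdot)\Rightarrow X^*$ in the $M_1$-topology, where $X^*$ is a
L\'evy process and $X^*(t)$ has an atom-free law for each $t>0$. Take $X^*$
independent of $W_0$, and let $W^*$ be the reflection at zero of $W_0+X^*$.
Then $M_r/N_r\to\infty$, the sequence $N_r$ is quiet, and for all
$0<t_1<\cdots<t_k$,
\[
\bigl(\bar\Z^r(M_rt_j+\cdot)\bigr)_{j=1}^k\Rightarrow
\bigl(\Y_{W^*(t_j),U_j}\bigr)_{j=1}^k\quad\text{in }\mathbf{D}^k .
\]
In particular,
$(\bar\Z^r(M_rt_j))_{j=1}^k\Rightarrow(\Gamma(W^*(t_j),U_j))_{j=1}^k$.
\end{thm}

Diffusion scaling is the case $M_r=r$. Section \ref{s.prelim} contains
estimates on the input, Section \ref{s.phase} reduces the state to the
workload and the phase, and Section \ref{s.fourier} estimates the Fourier
coefficients of the phase. The theorems are proved in Section \ref{s.conv}
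and applied in Section \ref{s.app}.

\section{Preliminary observations}\label{s.prelim}

In Sections \ref{s.prelim}--\ref{s.conv} all processes, times and batches are
fluid scaled, and we omit bars and the index $r$. The variables $u,v,z$
remain unscaled.

\begin{lem}\label{l.R}
The map $R$ is continuous at $(\zeta,\theta)\in\M\times[0,1]$ whenever
$\zeta$ is atom-free. The map $\xi\mapsto\Y_\xi$ is continuous at atom-free
$\xi$. The map $(w,\theta)\mapsto\Y_{w,\theta}$ is continuous wherever $w=0$
or $\theta\notin\mathbb{Z}$.
\end{lem}

\begin{proof}
Let $(\zeta_n,\theta_n)\to(\zeta,\theta)$. The first moments of
$R(\zeta_n,\theta_n)$ converge to that of $R(\zeta,\theta)$. If $\zeta=0$,
their masses tend to zero. Otherwise let $x^*$ be the supremum of the support
of $\zeta$, and let $x_n$ be the shift that defines $R(\zeta_n,\theta_n)$,
with $x_n=\infty$ if $\theta_n=1$. We have $F_{\zeta_n}\to F_\zeta$
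pointwise, and $F_\zeta$ is strictly increasing on $[0,x^*)$.

If $\theta<1$, it follows that $x_n$ converges to the shift $x$ that defines
$R(\zeta,\theta)$. Since $\zeta(\{x\})=0$, the extended continuous mapping
theorem gives weak convergence. If $\theta=1$, then $x_n>y$ eventually for
each $y<x^*$. The upper limit of the masses is then at most
$\zeta([y,\infty))$, which tends to zero as $y\uparrow x^*$.

By compactness of $[0,1]$ we also have
\begin{equation}\label{e.Runif}
\sup_\theta\|R(\zeta_n,\theta)-R(\zeta,\theta)\|\to0 .
\end{equation}
When the limiting workload is positive, the other assertions follow by using
a piecewise linear time change that matches the gate times. When it is zero,
the paths tend to zero uniformly.
\end{proof}

Call a job \emph{large} if $z>r/N$. The equation $Q(N)=1$ gives
\begin{equation}\label{e.trunc}
P(z>r/N)\le\frac1{rN},\qquad \E[(z/r)^2;\,z\le r/N]\le\frac1{rN^3},
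\end{equation}
and the definition of $Q$ gives
\begin{equation}\label{e.Q}
K\wedge K^3\le Q(KN)\le K\vee K^3,\qquad K>0 .
\end{equation}
Put $a=\E[u;\,z\le r/N]$ and $h=a/r$.

\begin{lem}\label{l.scales}
We have $\tau_1=o_P(1)$ and $\E[z;\,z>\varepsilon r]\to0$ for every
$\varepsilon>0$. Moreover $N\to\infty$, $N=O(r^{1/3})$, $a\to1/\alpha$ and
$\gamma\to0$.
\end{lem}

\begin{proof}
Inverting the law of large numbers for the arrival process in \eqref{e.A}
shows that $\tau_1\to0$, $\max_{i\le r}u_i/r\to0$ and
$r^{-1}\sum_{i\le r}u_i\to1/\alpha$ in probability. The last variables are
nonnegative and their means tend to $1/\alpha$, so they converge in $L^1$.
They dominate $r^{-1}\sum_{i\le r}u_i1_{\{u_i>\varepsilon r\}}$, which is
$o_P(1)$. Hence $\E[u;\,u>\varepsilon r]\to0$. The same holds for $v$ because
$\nu^r\to\nu$ in $\M$, and therefore it holds for $z$.

For fixed $T$ we have
$Q(T)\le\varepsilon T^3\E z+T\varepsilon^{-1}\E[z;\,z>\varepsilon r]$. Thus
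$Q(T)\to0$ and $N\to\infty$. For some $c$ we eventually have
$P(z>c)\ge1/2$, so $rN(1\wedge(cN/r)^2)\le2$ and $N=O(r^{1/3})$. Finally,
\eqref{e.trunc} gives $\E[z;\,z>r/N]\le1/N+\E[z;\,z>r]\to0$, which proves the
last two claims.
\end{proof}

It follows that $H\to\infty$ and that every sequence $1\le T=o(H)$ is quiet.
If $T$ is quiet, so is every sequence $1\le T'=O(T)$.

\textbf{Restarting the input.} Call $s=s^r$ \emph{admissible} if it is a
finite, nonnegative, $\mathscr{F}_0$-measurable time. There is no restriction
on its growth with $r$. Let $\tau$ be the first arrival time strictly after
$s$, and put $w=W(\tau-)$. The number of arrivals in $[0,s]$ is a stopping
time for the filtration generated by $\mathscr{F}_0$ and the successive pairs
$(u_i,v_i)$. Let $\mathscr{G}$ be the associated $\sigma$-field.

The variables $\tau,w$ and the paths of $W$ and $\Phi$ before $\tau$ are
$\mathscr{G}$-measurable. For $\Phi$, note that if $\beta_k$ is the last gate
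time strictly before $\tau$, then $\beta_{k+1}=\tau\vee(\beta_k+W(\beta_k))$.

Renumber the jobs that arrive after $s$ as $1,2,\ldots$. Their pairs
$(u_k,v_k)$ are i.i.d.\ and independent of $\mathscr{G}$. Define
\[
x_k=\frac{v_k-u_k}r,\qquad S_k=\sum_{i\le k}x_i,\qquad
A_k=\frac1r\sum_{i\le k}u_i,\qquad S(t)=S_{\lfloor t/h\rfloor}.
\]
Job $k+1$ arrives at time $\tau+A_k$. Let $X(t)$ be the work arriving in
$[\tau,\tau+t]$ minus $t$, with $X(0-)=0$. For $s=0$ we have $X=X^r$ and
$w=w^r$. With $k(t)=\max\{k:A_k\le t\}$,
\begin{equation}\label{e.XS}
|X(t)-S_{k(t)}|\le z_{k(t)+1}/r,\qquad X(A_k-)\le S_k\le X(A_k).
\end{equation}

Let $\hat A_k$ and $\hat S_k$ be the sums $A_k$ and $S_k$ with the terms of
large jobs omitted. Their means are $kh$ and $\gamma kh$. By \eqref{e.trunc}
and Doob's inequality, for $1\le T=O(N)$,
\begin{equation}\label{e.doob}
\max_{k\le CrT}\bigl(|\hat A_k-kh|+|\hat S_k-\gamma kh|\bigr)
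=O_P(T^{1/2}N^{-3/2}).
\end{equation}
The expected number of large jobs among the first $CrT$ is at most $CT/N$, so
this number is tight. If the last condition in \eqref{e.quiet} holds, then
$\max_{k\le CrT}z_k/r=o_P(1)$, and hence
\begin{equation}\label{e.large}
\frac1r\sum_{k\le CrT}z_k1_{\{z_k>r/N\}}=o_P(1).
\end{equation}

\begin{lem}\label{l.residual}
For admissible $s$, we have $\tau-s=o_P(1)$, and so $w=W(s)+o_P(1)$.
\end{lem}

\begin{proof}
Given $\mathscr{F}_0$, the expected number of arrivals in an interval of
length one is at most $\E\min\{k:A_k>1\}$. By Wald's identity this is at most
$3r/\E[u\wedge2r]\le Cr$. Decomposing according to the interval
$(s-j-1,s-j]$ that contains the last arrival up to time $s$, we get
\begin{align*}
P(\tau-s>\varepsilon)
&\le P(\tau_1>\varepsilon)+Cr\sum_{j\ge0}P(u>(j+\varepsilon)r)\\
&\le P(\tau_1>\varepsilon)+C(1+\varepsilon^{-1})\E[u;\,u>\varepsilon r].
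\end{align*}
Both terms vanish by Lemma \ref{l.scales}.
\end{proof}

\begin{lem}\label{l.window}
Let $s$ be admissible, $T$ quiet and $L$ fixed. The following are $o_P(1)$:
\begin{enumerate}
\item[(a)] $\max_{k\le T/h}|A_k-kh|$, $\ \sup_{t\le T}(|S(t)|+|X(t)|)$, and
the oscillations over $[s,s+T]$ of $\ip{\chi}{\mathcal{E}(t)}-t$ and of
$W(t)$;
\item[(b)] $\int_0^T\sup_{(t-L)^+\le y\le t}|X(y)-S(t)|\,dt$;
\item[(c)] the supremum of
$\|\mathcal{E}(t')-\mathcal{E}(t)-\alpha(t'-t)\nu\|$ over
$s\le t\le t'\le s+T$ with $t'-t\le L$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the first $\lceil T\rceil+2$ blocks of $\ell=\lceil1/h\rceil$ jobs,
and put
\[
D_j=\max_{(j-1)\ell<k\le j\ell}\bigl(|S_k-S_{(j-1)\ell}|+z_k/r\bigr).
\]
By \eqref{e.large}, omitting the large jobs changes $\sum_jD_j$ by $o_P(1)$.
After this omission each $D_j$ has mean at most $C(|\gamma|+N^{-3/2})$, by
\eqref{e.trunc} and Doob's inequality. Since $T$ is quiet,
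\begin{equation}\label{e.blocks}
\sum_jD_j=o_P(1).
\end{equation}
By \eqref{e.doob} and \eqref{e.large}, $A_k-kh=o_P(1)$ uniformly over these
blocks. Hence
\begin{equation}\label{e.clock}
\sup_{t\le T}|k(t)h-t|=o_P(1).
\end{equation}
Now \eqref{e.XS}, \eqref{e.blocks} and Lemma \ref{l.residual} give (a),
because reflection does not increase the oscillation over an interval.

With probability tending to one, \eqref{e.XS} and \eqref{e.clock} bound the
integrand in (b) by a constant times the sum of the $D_j$ over the blocks
within distance $L+3$ of the block containing $\lfloor t/h\rfloor$. The
integral is then at most $C\sum_jD_j$, which proves (b).

For (c), convergence of first moments is part of (a). By \eqref{e.clock} and
Lemma \ref{l.residual}, the number of arrivals in $(t,t']$ divided by $r$ is
$(t'-t)/a+o_P(1)$, uniformly. For bounded continuous $f$, Doob's inequality
gives
\[
\max_{k\le CrT}\Bigl|\frac1r\sum_{i\le k}
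\bigl(f(v_i)-\ip{f}{\nu^r}\bigr)\Bigr|=O_P((T/r)^{1/2})=o_P(1).
\]
Since $\ip{f}{\nu^r}/a\to\alpha\ip{f}{\nu}$ and $t'-t\le L$, applying this to
each $f_j$ proves (c).
\end{proof}

\begin{lem}\label{l.converse}
If $1\le T=O(N)$ and $\sup_{t\le T}|X(t)|=o_P(1)$, then $T$ is quiet.
\end{lem}

\begin{proof}
Let $n=\lfloor T/(2h)\rfloor$ and $0<\varepsilon<1/2$. Consider the event
that the first large job has index at most $n$ and satisfies
$z>\varepsilon r$. For large $r$, its probability is at least
\[
nP(z>\varepsilon r)\,(1-P(z>r/N))^n\ge c\,rT\,P(z>\varepsilon r).
\]
By \eqref{e.doob}, outside an event of vanishing probability such a job
arrives before time $\tau+3T/4$. Then either $X$ jumps by at least
$\varepsilon/2$ at its arrival, or $X$ falls by $\varepsilon/2$ before the
next arrival. In both cases $\sup_{t\le T}|X(t)|\ge\varepsilon/4$. This
proves the last condition in \eqref{e.quiet}.

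Now \eqref{e.doob} and \eqref{e.large} give $A_n=T/2+o_P(1)$ and
$S_n=\gamma T/2+o_P(1)$. By \eqref{e.XS}, $S_n=o_P(1)$. Thus $\gamma T\to0$.
\end{proof}

\section{Reduction of the state descriptors to the phase}\label{s.phase}

We first show that during a quiet interval the state stays close to a single
orbit.

\begin{lem}\label{l.track}
Let $s$ be admissible, $T$ quiet and $L\ge1$. On $\{W(s)\le L\}$, the
following hold uniformly for $t\in[s,s+T]$.
\begin{enumerate}
\item[(a)] $W(\beta(t))=W(s)+o_P(1)$, $\ t-\beta(t)\le W(s)+o_P(1)$, and
$\|\mu(t)-\alpha(t-\beta(t))\nu\|=o_P(1)$.
\item[(b)] For $t\ge\beta_1$, both $\|\B(t)-\alpha W(s)\nu\|$ and
$\|\Z(t)-\Gamma(W(s),\fr{\Phi(t)})\|$ are $o_P(1)$.
\item[(c)] If also $W(s)\ge1/L$, then outside an event of vanishing
probability the workload is positive throughout the cycle containing $t$, and
this cycle has length $W(\beta(t))$.
\end{enumerate}
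\end{lem}

\begin{proof}
Apply Lemma \ref{l.window} from time $(s-2L-2)^+$, with length $T+3L+3$ and
with $L+1$ in place of $L$. Call this interval $I$. Let $\eta=o_P(1)$ bound
the two oscillations in part (a) of that lemma and the supremum in part (c).
We may assume that $\eta<1/2$.

Suppose that $y\le y'$ lie in $I$ and that the work arriving in $(y,y']$ is
at most $W(y')$. Then
\[
y'-y\le W(s)+2\eta<L+1 .
\]
Take $y'=t$ and $y=\beta(t)\vee(t-L-1)$. The strict inequality forces
$y=\beta(t)$, and (a) follows.

Now let $\beta(t)=\beta_k$ with $k\ge1$. The work arriving in
$(\beta_{k-1},\beta_k]$ equals $W(\beta_k)$. The same argument shows that
$\beta_{k-1}\in I$, and then $|\beta_k-\beta_{k-1}-W(s)|\le2\eta$. Therefore
$\|\B_k-\alpha W(s)\nu\|\le C\eta$. If $W(s)\le\eta$, both $\Z(t)$ and
$\Gamma(W(s),\fr{\Phi(t)})$ have norm at most $C\eta$.

If $W(s)>\eta$, the workload is positive on $I$. Then
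$\beta_{k+1}=\beta_k+W(\beta_k)\in I$, also when $k=0$, which proves (c). In
this case
\[
\sigma(t)=R(\B_k,\fr{\Phi(t)}),\qquad t-\beta_k=W(\beta_k)\fr{\Phi(t)} .
\]
Part (b) follows because $R$ is continuous at every point of the compact set
$\{\alpha y\nu:0\le y\le L\}\times[0,1]$.
\end{proof}

For $L\ge1$ let $\Lambda=\{1/L\le w\le L\}\in\mathscr{G}$. Lemma
\ref{l.track}, applied with $2L$, shows that on $\Lambda$ the fraction of the
work that is behind the gate satisfies
\begin{equation}\label{e.fraction}
\frac{\ip{\chi}{\mu(t)}}{W(t)}=\fr{\Phi(t)}+o_P(1),
\quad\text{uniformly for }t\in[s,s+T].
\end{equation}

The next lemma expresses the phase through the random walk $S$ alone. Its
error is $o_P(1)$ even though the number of cycles may diverge. Here and
below, an integral may be set to zero on the negligible event that its
denominator falls below $1/(2L)$.

\begin{lem}\label{l.phase}
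Let $s$ be admissible and $T$ quiet. On $\Lambda$,
\[
\sup_{t\le T}\Bigl|\Phi(s+t)-\Phi(s)-\int_0^t\frac{dy}{w+S(y)}\Bigr|=o_P(1).
\]
\end{lem}

\begin{proof}
By Lemma \ref{l.track}, we may assume that on $[s,s+T+1]$ there is no idling
and $\Phi$ has right derivative $1/W(\beta(\cdot))=1/w+o_P(1)$. By Lemma
\ref{l.residual},
\[
\Phi(s+t)-\Phi(s)=\int_0^t\frac{dy}{W(\beta(\tau+y))}+o_P(1),
\]
uniformly for $t\le T$. For $y\le L+1$, this integrand and the one in the
statement are both $1/w+o_P(1)$. For $y>L+1$, Lemma \ref{l.track}(a) shows
that $y'=\beta(\tau+y)-\tau$ lies in $[y-L-1,y]$, and so
$W(\beta(\tau+y))=w+X(y')$. Both denominators are at least $1/(2L)$ outside
an event of vanishing probability. Lemma \ref{l.window}(b) completes the
proof.
\end{proof}

\section{Fourier coefficients of the phase}\label{s.fourier}

We use the Kusmin--Landau inequality \cite[Theorem 2.1]{GrKo} in the
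following form. Suppose that $\psi$ is continuously differentiable on a
bounded interval $I$, that $\psi'$ is monotone, and that
$0<\lambda\le|\psi'|\le1/2$ on $I$. Then
$|\sum_{k\in I\cap\mathbb{Z}}e(\psi(k))|\le C/\lambda$ for an absolute
constant $C$.

\begin{prop}\label{p.fourier}
Fix $L\ge1$ and an integer $m\ne0$. There are constants $c,C>0$ such that for
every quiet $T$, uniformly over deterministic $w\in[1/L,L]$, the variable
$I_w=\int_0^T(w+S(y))^{-1}dy$ satisfies
\[
\exp(-CQ(T))-o(1)\le|\E\,e(mI_w)|\le\exp(-cQ(T))+o(1).
\]
The constants $c,C$ do not depend on the sequence $T$.
\end{prop}

\begin{proof}
It suffices to treat an arbitrary sequence of values $w\in[1/L,L]$. Let
$n=\lfloor T/h\rfloor$ and
\[
\tilde I_w=\int_0^T\frac{dy}{w+\gamma y}
-\frac1{w^2}\int_0^T(S(y)-\gamma y)\,dy .
\]
We first prove that
\begin{equation}\label{e.linear}
\E\,e(mI_w)-\E\,e(m\tilde I_w)\to0 .
\end{equation}

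\textbf{Separating the exceptional steps.} Fix $K\ge1$. Call a step $k\le n$
\emph{exceptional} if $|x_k|>K/N$. Such a step belongs to a large job, so its
probability $p$ is at most $1/(rN)$. Let $J(y)$ be the sum of the exceptional
$x_k$ with $k\le y/h$. By \eqref{e.large}, the total variation of $J$ is
$o_P(1)$.

Let $x'_k=x_k$ if step $k$ is not exceptional. Otherwise let $x'_k$ be an
independent draw from the law of $x_1$ given $|x_1|\le K/N$. The process
\[
Y(y)=\sum_{k\le y/h}x'_k-\gamma y
\]
is then independent of $J$. The newly drawn steps have total absolute value
of mean at most $Cnp/r=O(1/r)$. Hence, uniformly on $[0,T]$,
\[
S(y)=\gamma y+J(y)+Y(y)+O_P(1/r).
\]
There are $O_P(1)$ large jobs whose steps are not exceptional, and each
contributes at most $K/N$. So \eqref{e.doob} gives
$\sup_{y\le T}|Y(y)|=O_P(1/N)$. Thus $T\sup|Y|=O_P(1)$, while
$w+\gamma y+J(y)=w+o_P(1)$ uniformly. Expanding in $Y$ alone, we obtain
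\[
I_w=G(J)-\frac1{w^2}\int_0^TY(y)\,dy+o_P(1),\qquad
\tilde I_w=\tilde G(J)-\frac1{w^2}\int_0^TY(y)\,dy+o_P(1),
\]
where
\[
G(J)=\int_0^T\frac{dy}{w+\gamma y+J(y)},\qquad
\tilde G(J)=G(0)-\frac1{w^2}\int_0^TJ(y)\,dy .
\]
Let $\mathcal{A}$ be the event that there is at least one exceptional step
and that the total variation of $J$ is at most $1/(4L)$. Since $J$ and $Y$
are independent and $G(0)=\tilde G(0)$,
\begin{equation}\label{e.two}
|\E\,e(mI_w)-\E\,e(m\tilde I_w)|\le
|\E[e(mG(J));\mathcal{A}]|+|\E[e(m\tilde G(J));\mathcal{A}]|+o(1).
\end{equation}

\textbf{Moving the last exceptional step.} Each set of $q$ positions is the
set of exceptional steps with probability $p^q(1-p)^{n-q}$. Given this set,
the sizes of these steps are i.i.d., with a law that does not depend on the
positions. For $q\ge1$, the event $\mathcal{A}$ depends only on the sizes.

Fix sizes for which $\mathcal{A}$ holds, and fix the first $q-1$ positions.
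Let $x$ be the last size, and let $w'$ be $w$ plus the sum of the other
sizes. Let $g(y)$ be the value of $G(J)$ when the last jump of $J$ is placed
at a real time $y$ between the preceding jump (or zero) and $T$. Then
\[
g'(y)=\frac{x}{(w'+\gamma y)(w'+\gamma y+x)} .
\]
For large $r$ we have $|\gamma|T\le1/(4L)$, so both factors in the
denominator lie in $[1/(2L),2L]$. They are monotone in the same direction.
Hence $g'$ is monotone and
\[
\frac K{4L^2N}\le|g'|\le L .
\]
Apply the Kusmin--Landau inequality to $\psi(k)=mg(kh)$, noting that
$|m|hL\le1/2$ for large $r$. The sum of $e(mG(J))$ over all possible last
positions has modulus at most $CN/(hK)$. Therefore
\[
|\E[e(mG(J));\mathcal{A}]|
\le\frac{CN}{hK}\sum_{q=1}^n\binom n{q-1}p^q(1-p)^{n-q}
\le\frac{CN}{hK}\,\frac p{1-p}\le\frac CK ,
\]
because $pN/h\le1/a$. The same bound holds for $\tilde G$, for which the
derivative is the constant $x/w^2$. These constants do not depend on $K$.
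Letting $r\to\infty$ and then $K\to\infty$ in \eqref{e.two} proves
\eqref{e.linear}.

\textbf{The linear functional.} Let $V=(v-u)-(v'-u')$, where $(u',v')$ is an
independent copy of $(u,v)$, and put $z'=u'+v'$. Define
\[
\Psi(y)=\E\Bigl[1-\cos\frac{2\pi myV}{rw^2}\Bigr].
\]
Since $\int_0^TS(y)\,dy=\sum_{k\le n}x_k(T-kh)$,
\[
|\E\,e(m\tilde I_w)|^2=\prod_{k\le n}\bigl(1-\Psi(T-kh)\bigr).
\]
The function $\Psi$ vanishes at zero and has Lipschitz constant $O(1/r)$, so
it tends to zero uniformly on $[0,T]$. For large $r$, the product thus lies
between $\exp(-2\Sigma)$ and $\exp(-\Sigma)$, where
\[
\Sigma=\sum_{k\le n}\Psi(T-kh)=\frac1h\int_0^T\Psi(y)\,dy+O(T/r).
\]
As $1-(\sin x)/x\asymp1\wedge x^2$ on $\mathbb{R}$, the first term on the
right is comparable to $rT\,\E[1\wedge(TV/r)^2]$, with constants that do not
depend on $T$. It remains to check that for large $r$, uniformly in
$0<\lambda\le1$,
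\begin{equation}\label{e.compare}
\E[1\wedge(\lambda V)^2]\asymp\E[1\wedge(\lambda z)^2].
\end{equation}

The upper bound follows from $|V|\le z+z'$. For the lower bound, choose $b$
with $P(z\le b)\ge1/2$ for large $r$. The event $\{u\le b,\ z'\le b\}$ is
independent of $v$ and has probability at least $1/4$. On this event, $v>4b$
implies $|V|\ge v/2$. So the left side of \eqref{e.compare} is at least
$c\,\E[1\wedge(\lambda v)^2;\,v>4b]$. The same argument applies to $u$.

Since $\nu^r\to\nu$ and $\nu$ is not a point mass, there is $c>0$ such that
$P(|v-y|>c)\ge c$ for all real $y$ and all large $r$. Thus $P(|V|>c)\ge c$,
and the left side of \eqref{e.compare} is also at least a constant times
$\lambda^2$. This controls the contributions of $\{v\le4b\}$ and
$\{u\le4b\}$. The inequality
$1\wedge(\lambda z)^2\le2(1\wedge(\lambda u)^2)+2(1\wedge(\lambda v)^2)$ now
gives \eqref{e.compare}.
\end{proof}

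For admissible $s$ and quiet $T$, let $\mathscr{H}$ be generated by
$\mathscr{G}$ and the renumbered pairs $(u_k,v_k)$ with
$k>n=\lfloor T/h\rfloor$. The first $n$ pairs are independent of
$\mathscr{H}$, whereas $w$ and $\Phi(s)$ are $\mathscr{H}$-measurable. Lemma
\ref{l.phase} and Proposition \ref{p.fourier} therefore give, on $\Lambda$,
\begin{equation}\label{e.cond}
\bigl|\E[e(m\Phi(s+T))\mid\mathscr{H}]\bigr|\le\exp(-cQ(T))+o_P(1).
\end{equation}

\section{Convergence to the limits}\label{s.conv}

\subsection{The horizon of the fluid limit}

Throughout this subsection $s=0$, so that $w=w^r\Rightarrow W_0$.

\begin{proof}[Proof of Theorem \ref{t.horizon}]
We have seen that $H\to\infty$. Since $\tau_1=o_P(1)$, Lemma \ref{l.R} gives
\begin{equation}\label{e.init}
(\B_0,\xi^r)\Rightarrow(\B^*_0,\B^*_0).
\end{equation}
Here we use continuity at $\theta=0$ when $W_0>0$, and the bounds on the mass
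and first moment of $R$ when $W_0=0$. Lemma \ref{l.R} then gives
$\Y_{\xi^r}\Rightarrow\Y_{\B^*_0}$.

(i) The sequence $T$ is quiet. Since $T/N\to0$, with probability tending to
one none of the first $\lfloor T/h\rfloor$ jobs is large. By \eqref{e.doob},
\begin{equation}\label{e.short}
T\sup_{y\le T}|S(y)-\gamma y|=O_P((T/N)^{3/2})+O(Th)=o_P(1).
\end{equation}
Also $\gamma T^2\to0$. By Lemma \ref{l.phase}, on $\Lambda$ the time change
$\lambda=w\Phi$ satisfies $\sup_{t\le T}|\lambda(t)-t|=o_P(1)$.

For $\beta_1\le t\le T$ we have
$\Y_{\xi^r}(\lambda(t))=\Gamma(w,\fr{\Phi(t)})$, which is uniformly within
$o_P(1)$ of $\Z(t)$ by Lemmas \ref{l.R} and \ref{l.track}(b). For $t<\beta_1$,
Lemma \ref{l.track}(a,c) gives
\[
\Z(t)=\bigl(R(\B_0,\Phi(t)),\ \alpha w\Phi(t)\nu\bigr)+o_P(1).
\]
Replacing $\B_0$ by $\xi^r$ turns the pair on the right into
$\Y_{\xi^r}(\lambda(t))$. By \eqref{e.Runif} and \eqref{e.init}, this costs
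$o_P(1)$ uniformly. Thus $\Delta_T(\Z,\Y_{\xi^r})=o_P(1)$ on $\Lambda$.

On $\{w<1/L\}$ use the identity time change. Lemma \ref{l.track}(a,b) bounds
the norms of both paths on $[0,T]$ by $C(\ip{1}{\B_0}+1/L)+o_P(1)$, with $C$
independent of $L$. For $\varepsilon>0$,
\[
\limsup_{r\to\infty}P\bigl(w<1/L,\ \ip{1}{\B_0}\ge\varepsilon\bigr)
\le P\bigl(W_0\le1/L,\ \ip{1}{\B^*_0}\ge\varepsilon\bigr).
\]
The right side tends to zero as $L\to\infty$, because $\B^*_0$ has no atom at
zero. Since $w$ is tight, (i) follows.

(ii) Suppose that $T\ge c_0H$ along a subsequence, where $0<c_0\le1$. Since
$\Delta_T$ is nondecreasing in $T$, we may assume that $T=c_0H$. Fix $L$ with
$\liminf P(\Lambda)>0$, and put $w'=\ip{\chi}{\zeta^r}$.

The path $\Y_{\zeta^r}$ has constant workload $w'$, so
$\sup_{t\le T}|W(t)-w'|=o_P(1)$. On $\Lambda$, outside an event of vanishing
probability, there is then no idling before time $T$, and
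$X(t)=W(\tau_1+t)-w=o_P(1)$ uniformly for $t\le T/2$. Because $X$ is
independent of $\Lambda$, we get $\sup_{t\le T/2}|X(t)|=o_P(1)$ without
restriction to $\Lambda$. By Lemma \ref{l.converse}, $T$ is quiet.

The fraction of the work of $\Y_{\zeta^r}(t)$ that is behind the gate is
$\fr{t/w'}$. By \eqref{e.fraction} and the hypothesis, on $\Lambda$ the
distance from $\Phi(t)-t/w'$ to $\mathbb{Z}$ is $o_P(1)$ uniformly for
$t\le T$. The function $\Phi(t)-t/w'$ is continuous and vanishes at zero, so
\begin{equation}\label{e.locked}
\sup_{t\le T}|\Phi(t)-t/w'|=o_P(1)\quad\text{on }\Lambda .
\end{equation}

Pass to a further subsequence along which $T/N\to\kappa\in[0,1]$. Suppose
first that $\kappa>0$. Then $\liminf Q(T)\ge\kappa^3$ by \eqref{e.Q}. But
$w'$ is $\mathscr{H}$-measurable, so \eqref{e.locked} gives
$|\E[e(\Phi(T))\mid\mathscr{H}]|=1-o_P(1)$ on $\Lambda$. This contradicts
\eqref{e.cond}.

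If $\kappa=0$, then eventually $H=|\gamma|^{-1/2}$, so $|\gamma|T^2=c_0^2$.
The estimate \eqref{e.short} used only $T/N\to0$. Together with Lemma
\ref{l.phase} it gives, on $\Lambda$,
\begin{align*}
\Phi(T)-2\Phi(T/2)
&=\int_0^{T/2}\Bigl(\frac1{w+\gamma(y+T/2)}-\frac1{w+\gamma y}\Bigr)dy+o_P(1)\\
&=-\frac{\gamma T^2}{4w^2}+o_P(1).
\end{align*}
By \eqref{e.locked} the left side is $o_P(1)$, which is again a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.cross}]
Fix $T\ge1$. The hypothesis gives $\sup_{y\le TM}|X(y)|=O_P(1/M)$, so $TM$ is
quiet by Lemma \ref{l.converse}. The first assertion follows from Lemma
\ref{l.track}(b). By Lemmas \ref{l.phase} and \ref{l.window}(b), on $\Lambda$
and uniformly for $t\le T$,
\[
\Phi(Mt)=\int_0^{Mt}\frac{dy}{w+X(y)}+o_P(1)
=\frac{Mt}w-\frac1{w^2}\int_0^tMX(My)\,dy+o_P(1),
\]
since the second order term is $O_P(1/M)$. Integration is continuous from the
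$M_1$-topology to locally uniform convergence, and $X$ is independent of $w$.
Finally, $\liminf_rP(\Lambda)\to1$ as $L\to\infty$, because $W_0>0$ almost
surely.
\end{proof}

\subsection{Uniform phases}

\begin{proof}[Proof of Theorem \ref{t.mix}]
(i) Fix a nonzero vector $(m_1,\ldots,m_k)\in\mathbb{Z}^k$, and let $j$ be
the last index with $m_j\ne0$. Let $g$ be a continuous function on
$\mathbb{R}_+^k$ with compact support, on which the $j$th coordinate lies in
$[2/L,L/2]$. We claim that
\begin{equation}\label{e.weyl}
\E\Bigl[g\bigl(W(t_1),\ldots,W(t_k)\bigr)\,
e\Bigl(\sum_im_i\Phi(t_i)\Bigr)\Bigr]\to0 .
\end{equation}
Fix $K\ge1$, and take $T=KN$ and $s=(t_j-T)^+$. With probability tending to
one, $s\ge t_{j-1}$ and $s+T=t_j$. On this $\mathscr{F}_0$-measurable event,
the phases $\Phi(t_i)$ with $i<j$ are $\mathscr{H}$-measurable.

Next we show that each $W(t_i)$ is within $o_P(1)$ of an
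$\mathscr{H}$-measurable variable $W'_i$. If $t_i<\tau$, take $W'_i=W(t_i)$.
If $\tau\le t_i\le\tau+T$, take $W'_i=w$ and use Lemma \ref{l.window}(a).

For the remaining case, let $W^\circ$ be the workload of a queue that starts
with work $w$ and is fed by the renumbered jobs $n+1,n+2,\ldots$, the first
of which arrives at time zero. This process is $\mathscr{H}$-measurable. In
the original queue, Lindley's recursion shows that the work found by job
$n+1$ differs from $w$ by at most $2\max_{l\le n}|S_l|=o_P(1)$. The workload
is $1$-Lipschitz in its initial value, so
\[
\sup_{y\ge0}|W(\tau+A_n+y)-W^\circ(y)|=o_P(1).
\]
For $t_i>\tau+T$, take $W'_i=W^\circ(t_i-\tau-T)$. Then
$W'_i=W(t_i+A_n-T)+o_P(1)$, and $A_n-T=o_P(1)$. Lemma \ref{l.window}(a),
applied from the admissible time $(t_i-1)^+$ with length $2$, gives
$W'_i=W(t_i)+o_P(1)$.

Since $W(t_j)=w+o_P(1)$, we may replace the factor $g(\cdots)$ in
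\eqref{e.weyl} by $1_\Lambda\,g(W'_1,\ldots,W'_k)$ at a cost of $o(1)$. Now
condition on $\mathscr{H}$. By \eqref{e.cond} and \eqref{e.Q}, the upper
limit of the modulus in \eqref{e.weyl} is at most $\|g\|_\infty\exp(-cK)$.
The constant $c$ does not depend on $K$, so \eqref{e.weyl} follows.

Let $(w_i,\Theta_i)_{i\le k}$ be a subsequential limit in distribution of
$(W(t_i),\Phi(t_i)\bmod1)_{i\le k}$ in
$(\mathbb{R}_+\times\mathbb{R}/\mathbb{Z})^k$. By \eqref{e.weyl},
\[
\E\Bigl[e\Bigl(\sum_im_i\Theta_i\Bigr)\Bigm|w_1,\ldots,w_k\Bigr]=0
\quad\text{on }\{w_j>0\}.
\]
For each $i$, replace $\Theta_i$ on $\{w_i=0\}$ by a new independent uniform
variable. This does not change $\Y_{w_i,\Theta_i}$. After the replacement,
all nontrivial conditional Fourier coefficients vanish almost surely, so the
phases are independent, uniform, and independent of $(w_i)$. Lemma \ref{l.R}
and the continuous mapping theorem yield
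\[
\bigl(\Y_{W(t_i),\fr{\Phi(t_i)}}\bigr)_{i\le k}\Rightarrow
\bigl(\Y_{w_i,U_i}\bigr)_{i\le k}.
\]

It remains to show that
$\Delta_{T'}(\Z(t_i+\cdot),\Y_{W(t_i),\fr{\Phi(t_i)}})=o_P(1)$ for each fixed
$T'\ge1$. Since $\beta_1=\tau_1\vee W(0)$ is tight, we may assume that
$t_i\ge\beta_1$. On $\{1/L\le W(t_i)\le L\}$, use the time change
\[
\lambda(t)=W(t_i)\bigl(\Phi(t_i+t)-\Phi(t_i)\bigr).
\]
By Lemma \ref{l.track}(a,c), its right derivative is $1+o_P(1)$ uniformly on
$[0,T']$, and Lemma \ref{l.track}(b) gives the required estimate. On
$\{W(t_i)<1/L\}$, both paths have norm at most $C/L+o_P(1)$ on $[0,T']$. Let
$L\to\infty$ and use the tightness of $W(t_i)$.

(ii) Take $s=0$ and $T=t^r$. This sequence is quiet, and $Q(T)$ is bounded by
\eqref{e.Q}. Since $w$ is deterministic and tends to $W_0>0$, Lemma
\ref{l.phase} and the lower bound in Proposition \ref{p.fourier} give
$\liminf|\E\,e(\Phi(T))|>0$. By \eqref{e.fraction}, the fraction of the work
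behind the gate does not converge in distribution to $U$.
\end{proof}

\subsection{Heavy traffic}

\begin{proof}[Proof of Theorem \ref{t.heavy}]
Take $s=0$, and suppose that $M=O(N)$ along a subsequence. Put
$n=\lceil2M/h\rceil$. By \eqref{e.doob}, $A_n>M$ with probability tending to
one. For each large job $i\le n$, call $A_{i-1}$ and $A_i$ break points.
Their number is tight.

Consider a closed subinterval of $[0,M]$ that contains no break point. If it
lies in $(A_{i-1},A_i)$ for a large job $i$, then $X$ is affine on it.
Otherwise no large job contributes to the increments of $X$ there. In that
case \eqref{e.XS} and \eqref{e.doob} give
$X(y')-X(y)=\gamma(y'-y)+o_P(1)$, uniformly over all such subintervals and
all $y,y'$ in them.

Choose an integer $q$ such that, for large $r$, there are fewer than
$(q-1)/3$ break points with probability at least $1/2$. On this event, one of
the intervals $[M(i-1)/q,M(i+1)/q]$ with $1\le i<q$ contains no break point.
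Hence
\[
\min_{1\le i<q}\bigl|X(M(i+1)/q)-2X(Mi/q)+X(M(i-1)/q)\bigr|
\]
is $o_P(1)$ on an event of probability at least $1/2$. But this minimum
converges in distribution to the corresponding expression for $X^*$. That
expression is almost surely positive, since each second difference of $X^*$
is the difference of two independent atom-free variables. This contradiction
proves that $M/N\to\infty$.

For each $\varepsilon>0$, the variable $\sup_{t\le N}|X(t)|$ is therefore
eventually bounded by $\sup_{t\le\varepsilon}|X(Mt)|$, which converges in
distribution to $\sup_{t\le\varepsilon}|X^*(t)|$. Letting $\varepsilon\to0$
and using Lemma \ref{l.converse}, we see that $N$ is quiet.

The process $W(\tau_1+M\,\cdot)$ is the reflection of $w+X(M\,\cdot)$.
One-dimensional reflection is continuous in the $M_1$-topology
\cite[Section 13.5]{Whitt}, so this process converges to $W^*$. The limit has
no fixed discontinuities, so the finite-dimensional distributions converge as
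well. By Lemma \ref{l.window}(a), $W(Mt_j)-W(\tau_1+Mt_j)=o_P(1)$. Theorem
\ref{t.mix}(i) now applies to the times $Mt_j$. The last assertion follows
because evaluation at time zero is continuous on $\mathbf{D}$.
\end{proof}

\section{Applications}\label{s.app}

We restore the index $r$ and continue to assume \eqref{e.A}.

\textbf{The scales.} If $\sup_r\E[(z^r)^2]<\infty$, then $Q_r(T)\le CT^3/r$,
so Lemma \ref{l.scales} gives $N_r\asymp r^{1/3}$. Suppose instead that
$P(z^r>x)\asymp x^{-p}$ uniformly in $r$ and $x\ge1$, with $1<p<2$. Then
$Q_r(T)\asymp T^{p+1}r^{1-p}$ for $T\le r$, so $N_r\asymp r^{(p-1)/(p+1)}$.

In both cases $\E[z^r;\,z^r>r/N_r]=O(N_r^{-2})$ and
$rN_rP(z^r>\varepsilon r)\to0$. Thus $\gamma_r=\rho^r-1+O(N_r^{-2})$. It
follows that $H_r\asymp N_r\wedge|1-\rho^r|^{-1/2}$, and that $N_r$ is quiet
if and only if $N_r(1-\rho^r)\to0$.

\textbf{The Brownian case.} Suppose that $\{(z^r)^2\}$ is uniformly
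integrable and that
\begin{equation}\label{e.brown}
\alpha(\operatorname{Var}u^r+\operatorname{Var}v^r)\to\varsigma^2,\qquad
r(\rho^r-1)\to\kappa\in\mathbb{R}.
\end{equation}
Here $\varsigma>0$ because $\nu$ is atom-free. Let $B$ be a standard Brownian
motion. The functional central limit theorem for the net input
\cite[Chapter 9]{Whitt} gives
\[
r^{1/3}X^r(r^{1/3}\,\cdot)\Rightarrow\varsigma B,\qquad
X^r(r\,\cdot)\Rightarrow(\varsigma B(t)+\kappa t)_{t\ge0}.
\]
If $W_0>0$ almost surely, there are thus three regimes in unscaled time.
\begin{itemize}
\item The fluid approximation holds exactly on intervals of length
$o(r^{4/3})$.
\item At time $r^{4/3}t$, the phase error converges to a variable that, given
$W_0$, is centered Gaussian with variance $\varsigma^2t^3/(3W_0^4)$.
\item On the diffusion scale, with $W^*$ a reflected Brownian motion and
$0<t_1<\cdots<t_k$,
\[
\bigl(r^{-1}\Z^r(r^2t_j)\bigr)_{j\le k}\Rightarrow
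\bigl(\Gamma(W^*(t_j),U_j)\bigr)_{j\le k}.
\]
\end{itemize}
The phases in the last limit are independent however close the times are. So
this convergence cannot be strengthened to convergence of processes in
$\mathbf{D}$.

\textbf{A stable case.} Suppose that $\nu^r=\nu$ with
$\nu((x,\infty))\sim cx^{-p}$ and $1<p<2$, that the second moments of $u^r$
are bounded, and that $r^{p-1}(\rho^r-1)$ has a finite limit. By the stable
functional limit theorem \cite[Chapter 9]{Whitt}, Theorem \ref{t.heavy}
applies with $M_r=r^{p-1}$, and $X^*$ is a $p$-stable process with drift. If
$W_0>0$ almost surely, Theorem \ref{t.cross} applies with
$M_r=r^{(p-1)/(p+1)}$ and gives an integrated stable process.

\textbf{Time averages and steady state.} We finish with the averaging
principle of the type in \cite{CPR,Jen} and its steady state counterpart. If
$\rho^r<1$, the state regenerates whenever an arrival finds the system empty,
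and the regeneration cycles have finite mean \cite[Chapter X]{Asm}. Hence
$t^{-1}\int_0^tP(\bar\Z^r(y)\in\cdot)\,dy$ has a weak limit $\pi^r$ as
$t\to\infty$.

\begin{cor}
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem \ref{t.heavy}, for every bounded
continuous $g:\M^2\to\mathbb{R}$ and every $t>0$,
\[
\int_0^tg(\bar\Z^r(M_ry))\,dy\Rightarrow
\int_0^t\int_0^1g(\Gamma(W^*(y),\theta))\,d\theta\,dy .
\]
\item[(ii)] Suppose that $\rho^r<1$, that $N_r$ is quiet, and that the
workload under $\pi^r$ converges in distribution to $W_\infty$. Then $\pi^r$
converges weakly to the law of $\Gamma(W_\infty,U)$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $\hat g(w)=\int_0^1g(\Gamma(w,\theta))\,d\theta$ and
$D^r(y)=g(\bar\Z^r(M_ry))-\hat g(\bar W^r(M_ry))$. Theorem \ref{t.heavy}
gives $\E[D^r(y)D^r(y')]\to0$ for distinct $y,y'>0$. By bounded convergence,
$\int_0^tD^r(y)\,dy\to0$ in $L^2$. Since $\hat g$ is bounded and continuous,
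the $M_1$-convergence of the workload obtained in the proof of that theorem
gives the result.

(ii) Let $t^r$ be uniform on $[0,C_r]$ and independent of the model, and
adjoin it to $\mathscr{F}^r_0$. Choose $C_r\ge N_r^2$ so large that the law
of $\bar\Z^r(t^r)$ is within Prokhorov distance $1/r$ of $\pi^r$. Then
$t^r/N_r\to\infty$ in probability and $\bar W^r(t^r)\Rightarrow W_\infty$.
Apply Theorem \ref{t.mix}(i).
\end{proof}

In the Brownian case \eqref{e.brown} with $\kappa<0$, Kingman's theorem
\cite[Section X.7]{Asm} shows that part (ii) applies, with $W_\infty$
exponential of mean $\varsigma^2/(2|\kappa|)$.

\end{document}
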